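\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Limits of Accuracy in Polarization Measurements\\
with an Unknown Detector Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spin asymmetry is measured with about $N$ incoming particles and at most $K$ instantaneous changes of the polarization. The detector does not sense the spin. Its efficiency stays in a band of relative width $B\le 1/2$ under a fixed nominal value less than one, and is otherwise unknown. We find the order of the least worst-case error over all estimators and all schedules, including random and adaptive ones.

If the efficiency may depend on earlier particles and $m$ known polarization values, including $\pm1$, are available, this order is $N^{-1/2}+B(1+KB^2)^{-(m-1)/(2m-1)}$. For $m\ge3$ the asymmetry is assumed to be bounded away from zero. Thus at fixed $B$ plain reversal has an error floor of order $K^{-1/3}$ at any statistics, and a third value lowers it to $K^{-2/5}$. No set of values gives a smaller order than $K^{-1/2}$. The obstruction is a nonlinear detector whose steady output is exactly a Poisson process.

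If the efficiency depends on time only, in an arbitrary way, the order is $N^{-1/2}+BK^{-1/2}\ln^{-3/2}(2+NB^2/K)$.
\end{abstract}

\section{Introduction}

Spin asymmetries can be measured far more accurately than cross sections because the detector efficiency cancels in them. Take as an example the double spin asymmetry in lepton--nucleon scattering. Let the data taking occupy the time interval $[0,1]$, and let $P(t)$ be the target polarization in units of its largest value. Particles reach the detector as a Poisson stream with the rate
\begin{equation}
r(t)=N\,[1+CP(t)],
\label{rate}
\end{equation}
where $C$ is the asymmetry to be found. If $p$ and $n$ events are recorded in equal exposures with $P=1$ and $P=-1$, one forms
\begin{equation}
\xi=\frac{p-n}{p+n}.
\label{xi}
\end{equation}
Manayenkov \cite{Man} proved that, given $p+n>0$, the expected value of $\xi$ is exactly $C$. On this he built a method of analysis which needs no study of the efficiency. For an unstable detector he proposed to apply (\ref{xi}) to neighbouring runs. Later work treated optimal event weights, backgrounds and unequal luminosities \cite{Pretz,PLG,Pate}.

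The cancellation requires the same efficiency in the two samples, and this can fail in two ways. The efficiency can {\em drift} with time. The detector can also have {\em memory}: through dead time, pile-up or gain sag, its efficiency depends on the earlier particles. Since the rate changes with the spin, such an efficiency follows the reversals. For a known dead-time law efficient estimation is understood \cite{JJ}, but the correction can be poorly known in practice. In the precision polarimetry of \cite{King}, for instance, it carries a 100\% uncertainty. We ask what accuracy can be guaranteed with no model of either effect.

We first make the question precise. Fix a closed interval $I\subset(-1,1)$ of positive length which contains $C$, and put $b=1-\max_{c\in I}|c|$. Fix also a set $\mathcal P$ of known polarization values, $\{-1,1\}\subset\mathcal P\subset[-1,1]$, and a nominal efficiency $0<\eps<1$.

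A {\em detector} has an internal state. The state evolves by an arbitrary causal rule, possibly random and time dependent, whose only input is the sequence of arrival times. At each arrival the detector decides whether to record the particle, and it may change its state in either case. It has no direct access to $P(t)$. Let $E(t)$ be the probability, given the whole past, that a particle arriving at $t$ is recorded. We assume only that
\begin{equation}
\eps_0\le E(t)\le\eps,\qquad \eps_0=\eps(1-B),\qquad 0<B\le\tfrac12 .
\label{band}
\end{equation}
We speak of pure drift if $E(t)$ is a fixed measurable function of time.

The experimenter knows $N,K,B,\eps$ and sees only the times of the recorded particles. A {\em method} consists of a schedule and an estimator $\hat C$. The schedule is a left-continuous function $P(t)\in\mathcal P$ with at most $K$ jumps. It may depend on private random numbers and on the record before $t$. Let $\Delta_{\rm mem}$ be the infimum of those $\delta$ for which some method guarantees
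\begin{equation}
\Pr(|\hat C-C|\le\delta)\ge0.9
\label{conf}
\end{equation}
for every $C\in I$ and every detector obeying (\ref{band}). Define $\Delta_{\rm dr}$ in the same way for pure drift. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $I$, $\mathcal P$ and $\eps$. Both theorems hold uniformly in $N\ge1$, $K\ge1$ and $0<B\le1/2$.

\begin{theorem}
(a) Let $\mathcal P$ consist of $m$ values, and if $m\ge3$ let $0\notin I$. Then
\begin{equation}
\Delta_{\rm mem}\asymp\frac1{\sqrt N}+B\,(1+KB^2)^{-\frac{m-1}{2m-1}} .
\label{main1}
\end{equation}
(b) For every $I$ and every $\mathcal P$, including $\mathcal P=[-1,1]$,
\begin{equation}
\Delta_{\rm mem}\gtrsim\frac1{\sqrt N}+B\,(1+KB^2)^{-1/2}.
\label{main1b}
\end{equation}
\end{theorem}

\begin{theorem}
For every $I$ and every $\mathcal P$,
\begin{equation}
\Delta_{\rm dr}\asymp\frac1{\sqrt N}+\frac{B}{\sqrt K\,\ln^{3/2}(2+NB^2/K)} .
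\label{main2}
\end{equation}
\end{theorem}

The two effects are therefore different in kind. Under pure drift the error tends to zero with growing statistics even if the spin is reversed only once. Under memory there is a floor which is set by $K$ and which no statistics removes.

Similar questions arise for switchback experiments in statistics. There the memory is usually assumed to have a bounded duration \cite{BSZ} or to decay geometrically \cite{HW}, and the data just after a switch are discarded. Random run lengths are studied in \cite{Hu}. We assume no decay of memory, and we want the rate before the detector has responded. We therefore keep only the data just after a switch. Early events are used in a similar spirit in duration models with unobserved heterogeneity, where exponents of the same form occur \cite{Hon,Ish}. Our lower bound for memory starts from Burke's theorem on the output of a queue \cite{Burke} and its extensions \cite{Kelly,Gel}. What we add is the use of such queues to hide a nonlinear response, together with a bound on what adaptive switching reveals about them.

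The lower bound in Theorem 2 adapts the multi-scale random walk of Dekel, Ding, Koren and Peres \cite{DDKP}, whose analysis of bandits with switching costs already contains a cube of the logarithm. The optimal logarithmic factor in that bandit problem has been found by Gan \cite{Gan}. There the difference between the actions may vary with time. Here it is constant, and the new part of Theorem 2 is a method which uses this to attain the power $3/2$.

We shall use three standard facts. First, suppose that the laws of the data for two asymmetries $C,C'\in I$, each with an admissible detector or a mixture of such detectors, are within total variation distance $0.2$ for every schedule. Then (\ref{conf}) forces $\delta\ge|C-C'|/2$. Second, a relative entropy of at most $0.02$ implies a distance of at most $0.1$, by Pinsker's inequality. Third, the relative entropy of point processes with bounded positive predictable intensities $\lambda_1,\lambda_2$ is \cite{Bre}
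\begin{equation}
\Bigl\langle\int_0^1\bigl[\lambda_1\ln(\lambda_1/\lambda_2)-\lambda_1+\lambda_2\bigr]dt\Bigr\rangle ,
\label{kl}
\end{equation}
where the expected value refers to the first process. For a constant efficiency (\ref{kl}) is $O(N(C-C')^2)$. This gives the term $N^{-1/2}$ in all three lower bounds.

\section{Measurement of the asymmetry with a detector having memory}

Let $\xi(p,n)$ denote a point $c\in I$ which minimizes $|p-n-c(p+n)|$. This is the ratio (\ref{xi}) projected on $I$. If $g$ is bounded below by a positive constant, then
\begin{equation}
p=g(1+C)+O(\delta),\quad n=g(1-C)+O(\delta)
\quad\Longrightarrow\quad \xi(p,n)=C+O(\delta),
\label{ratio}
\end{equation}
because $p-n-c(p+n)=2g(C-c)+O(\delta)$.

Suppose first that $KB^2$ is less than a constant. Reverse the spin once, at $t=1/2$. The two counts, multiplied by $2/N$, equal $\eps(1\pm C)+O(B)$ plus martingales with variance $O(1/N)$. By Chebyshev's inequality and (\ref{ratio}), the error is $O(B+N^{-1/2})$ with probability at least $0.9$. This agrees with (\ref{main1}).

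Now let $KB^2\ge1$. Put
\begin{equation}
\kappa=\kappa_0(1+KB^2)^{-1/(2m-1)},
\label{kappa}
\end{equation}
where $\kappa_0\le1/8$ is a small constant. Divide the time into $R=K+1$ equal runs. For each run draw the polarization independently and uniformly from $\mathcal P=\{P_1,\dots,P_m\}$. Count the events only in a gate at the beginning of the run, of length $\kappa'/N$, where $\kappa'=\min(\kappa,N/R)$.

Condition on everything that precedes the draw for run $s$, including the state of the detector. If $k$ particles arrive in the gate, their times are independent and uniform, whichever polarization was drawn. Hence the expected number recorded is $k\,e_{s,k}$, where $e_{s,k}\in[\eps_0,\eps]$ {\em does not depend on the polarization}. The number $k$ has the Poisson law with mean $x=\kappa'(1+CP)$. The expected count is therefore $xf_s(x)$, where
\begin{equation}
f_s(x)=e^{-x}\sum_{k=0}^\infty e_{s,k+1}\frac{x^k}{k!}.
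\end{equation}
The $j$th derivative of $f_s$ is the Poisson average of the $j$th differences of the sequence $e_{s,k+1}$. Thus the random function $f=R^{-1}\sum_sf_s$ always obeys
\begin{equation}
f(x)\ge\eps/2,\qquad |f^{(j)}(x)|\le2^jB\qquad(x\ge0,\ j\ge1).
\label{smooth}
\end{equation}
This smoothness comes from the Poisson law, not from any regularity of the detector.

Let $Y_i$ be the total count in the gates with polarization $P_i$, multiplied by $m/(R\kappa')$. Then
\begin{equation}
Y_i=(1+CP_i)\,f\bigl(\kappa'(1+CP_i)\bigr)+\zeta_i,\qquad
\langle\zeta_i^2\rangle\le\frac{6m}{R\kappa'}.
\label{Y}
\end{equation}
Indeed, $\zeta_i$ is a sum of $R$ martingale differences, the value $P_i$ is drawn with probability $1/m$, and the second moment of the count in a gate is at most $x+x^2\le6\kappa'$.

Let $g(P)$ be the Taylor polynomial of degree $m-2$, at $P=0$, of the function $f(\kappa'(1+CP))$. By (\ref{smooth}) and (\ref{Y}),
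\begin{equation}
Y_i=(1+CP_i)\,g(P_i)+O(\delta),\qquad \delta=B\kappa^{m-1}+\max_i|\zeta_i| .
\label{taylor}
\end{equation}
If $m=2$, then $g$ is a constant, and by (\ref{ratio}) the ratio $\xi$ of the two gated counts has error $O(\delta)$.

If $m\ge3$, let $F(P)$ be the polynomial of degree at most $m-1$ with $F(P_i)=Y_i$. We look for the unphysical polarization $-1/C$ at which the rate would vanish:
\begin{equation}
\hat C=\mathop{\rm argmin}_{c\in I}|F(-1/c)| .
\label{root}
\end{equation}
The points $-1/c$ form a bounded set, because $0\notin I$. Interpolation reproduces the polynomial $(1+CP)g(P)$, so (\ref{taylor}) gives
\[
F(-1/c)=(1-C/c)\,g(-1/c)+O(\delta)
\]
uniformly in $c\in I$. By (\ref{smooth}), $g(-1/c)\ge\eps/4$ if $\kappa_0$ is small enough. Since $|F(-1/\hat C)|\le|F(-1/C)|=O(\delta)$, we again have $\hat C-C=O(\delta)$.

Finally, $(R\kappa')^{-1/2}\le N^{-1/2}+(K\kappa)^{-1/2}$, and $(K\kappa)^{-1/2}\asymp B\kappa^{m-1}$ by (\ref{kappa}). Chebyshev's inequality now gives
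\begin{equation}
\Delta_{\rm mem}\lesssim N^{-1/2}+B\kappa^{m-1},
\end{equation}
which is the upper bound in (\ref{main1}).

The argument also covers a strict dead time, during which $E(t)=0$. For any detector with $0\le E\le1$ we have $|f^{(j)}|\le2^j$. Tune the method with $B=1/2$. Outside an event of probability $0.1$, its error is then $O(N^{-1/2}+K^{-(m-1)/(2m-1)})$ whenever the mean efficiency in the gates, $f(\kappa')$, is at least $\eps/2$.

\section{Detectors which imitate another asymmetry}

For $N\gg K$ the method just described discards almost all events. One might hope to learn the memory of the detector from them, for example from the intervals between counts. We now construct detectors for which this is impossible.

The state of the detector is a hidden counter $Z=0,1,2,\dots$, initially zero. Each arriving particle is independently given one of the following types.
\begin{itemize}
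\item With probability $\eps_0$ it is {\em ordinary}. It is recorded and leaves $Z$ unchanged.
\item With probability $v_j$ it is a {\em probe of order $j$}, where $j\ge0$ takes finitely many values. It is recorded with probability $a_j$ if $Z\ge j$, and is not recorded if $Z<j$. In every case $Z$ becomes $\max(Z-j,0)$.
\item Otherwise it is {\em lost}, that is, not recorded.
\end{itemize}
Probes of order $j$ come at the rate $\mu_j=v_jr$. The counter is raised by one at a rate $\beta$, either by the lost particles or by an internal Poisson clock. Another internal clock resets it to zero at a rate $\omega$. These rates depend on $P$ only through the arrivals. Condition (\ref{band}) holds if $\sum_jv_ja_j\le\eps B$.

For constant $P$, the geometric law $\pi(k)=(1-\rho)\rho^k$ is stationary if the probability flows between $\{Z\le k\}$ and $\{Z>k\}$ balance. For every $k$ this is the same equation,
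\begin{equation}
\beta(1-\rho)=\rho\Bigl[\omega+\sum_j\mu_j(1-\rho^j)\Bigr].
\label{bal}
\end{equation}
Given $Z\ge j$, the variable $Z-j$ again has the law $\pi$. A recorded event therefore tells nothing about the state which it leaves behind. As equation (\ref{filter}) below confirms, the steady output is {\em exactly a Poisson process}, although its rate
\begin{equation}
\lambda(P)=r\Bigl[\eps_0+\sum_jv_ja_j\rho^j\Bigr]
\label{lambda}
\end{equation}
need not be proportional to $r$. Only the transients after the changes of $P$ can betray the counter. The following lemma, proved in the Appendix, bounds their effect.

\begin{lemma}
Suppose that for some $\theta\ge2$ and $\gamma>0$, and for all $P\in\mathcal P$,
\begin{equation}
0<\theta\beta\le\gamma,\qquad \omega+\frac12\sum_{j\ge1}\mu_j\ge2\gamma .
\label{cond}
\end{equation}
Then (\ref{bal}) has a unique root $\rho$ in $(0,1)$, and $\rho\le1/(2\theta)$. Put
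\begin{equation}
h=\frac2{\eps_0}\sum_jv_ja_j\theta^{-j},\qquad
\chi=8h^2\,\frac N\gamma\Bigl(1+\frac{4N}\gamma\Bigr).
\label{chi}
\end{equation}
If $(K+1)\chi\le0.01$, then for every schedule the law of the data is within total variation distance $0.1$ of the law $Q_\lambda$ under which the recorded events have the intensity $\lambda(P(t))$.
\end{lemma}

Let us prove the lower bound in (\ref{main1}). Take $\kappa$ from (\ref{kappa}), now with any value of $KB^2$, and choose
\[
v_j=\frac{\eps B}m,\qquad a_j=\kappa^{m-1-j}d_j,\qquad 0\le d_j\le1\qquad(0\le j\le m-1).
\]
Let every lost particle raise the counter, so that $\beta=(1-\eps)r$, and let $\omega=N/\kappa$. Then (\ref{cond}) holds with $\theta=1/(4\kappa)$ and $\gamma=N/(2\kappa)$. From (\ref{chi}) we get $h\le4^mB\kappa^{m-1}$ and
\[
(K+1)\chi\lesssim(K+1)B^2\kappa^{2m-1}\le\kappa_0^{2m-1}.
\]
For small $\kappa_0$ the Lemma therefore applies to every choice of $C\in I$ and of the $d_j$.

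Since $\rho\le2\kappa$, equation (\ref{bal}) shows that the value $x_i$ of $\rho/\kappa$ at $P=P_i$ is
\begin{equation}
x_i=(1-\eps)(1+CP_i)+O(\kappa).
\label{nodes}
\end{equation}
With $d(x)=\sum_jd_jx^j$, formula (\ref{lambda}) becomes
\begin{equation}
\lambda(P_i)=N(1+CP_i)\Bigl[\eps_0+\frac{\eps B}m\,\kappa^{m-1}d(x_i)\Bigr].
\label{lam2}
\end{equation}

We compare two situations. In the first, $C\ne0$ is a fixed interior point of $I$ and all $d_j=1/2$. In the second, the asymmetry is
\[
C'=C+\eta B\kappa^{m-1}
\]
with a small constant $\eta>0$, and the polynomial is some $\tilde d$. The corresponding nodes $\tilde x_i$ do not depend on $\tilde d$, because the $a_j$ do not enter (\ref{bal}). The rates (\ref{lam2}) coincide in the two situations exactly when
\begin{equation}
\tilde d(\tilde x_i)=\frac{1+CP_i}{1+C'P_i}\,d(x_i)-\frac{m\eps_0}{\eps}\,\frac{\eta P_i}{1+C'P_i},
\qquad i=1,\dots,m.
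\label{match}
\end{equation}
By (\ref{nodes}) the right side is $d(\tilde x_i)+O(\eta+\kappa)$. For small $\eta$ and $\kappa_0$ the nodes are bounded and are separated by a positive constant, since $C\ne0$. The Vandermonde system (\ref{match}) thus has a solution with $\tilde d_j=1/2+O(\eta+\kappa)$. These numbers lie in $[0,1]$ if $\eta$ and $\kappa_0$ are small enough.

Both situations are then admissible, and both are within distance $0.1$ of the same law $Q_\lambda$. Hence
\begin{equation}
\Delta_{\rm mem}\ge\tfrac12\,\eta B\kappa^{m-1},
\end{equation}
and part (a) of Theorem 1 is proved. Note that $N$ has dropped out of this bound.

For part (b), let every particle which is not ordinary be a probe of order one, so that $v_1=1-\eps_0$. Put
\[
\omega=0,\qquad\theta=2,\qquad\gamma=\tfrac14v_1bN,\qquad a_1=\eta B(1+KB^2)^{-1/2},
\]
and let an internal clock raise the counter at the constant rate $\beta=\gamma/2$. Since $r\ge bN$, condition (\ref{cond}) holds. Moreover $(K+1)\chi\lesssim(K+1)a_1^2\le\eta^2$. For small $\eta$ the detector is admissible and the Lemma applies.

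Equation (\ref{bal}) now gives $\rho=\beta/(v_1r)$. For all $P$ at once we obtain
\begin{equation}
\lambda(P)=\eps_0r+a_1\beta=NE'(1+C'P),\qquad
E'=\eps_0+\frac{a_1\beta}N,\qquad C'=\frac{\eps_0C}{E'} .
\end{equation}
So $Q_\lambda$ is the law produced by the asymmetry $C'$ and the constant efficiency $E'\in[\eps_0,\eps]$. For a fixed interior point $C\ne0$ of $I$ and small $\eta$, we have $C'\in I$ and $|C-C'|\asymp a_1$. This proves (\ref{main1b}).

\section{Measurement of the asymmetry with a drifting efficiency}

Under pure drift only the product $NE(t)$ matters. We absorb $\eps$ into $N$ and assume that $1-B\le E(t)\le1$.

Consider first neighbouring runs. Take $\lceil K/2\rceil$ pairs of equal runs, and choose the order of the two signs in each pair by a fair coin. The two counts, multiplied by $2/N$, have the conditional means $(1\pm C)\int(1\pm P)E\,dt$ and variances $O(1/N)$. The integral $\int PE\,dt$ is a sum of $\lceil K/2\rceil$ independent centred terms of size $O(B/K)$. By (\ref{ratio}),
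\begin{equation}
\Delta_{\rm dr}\lesssim N^{-1/2}+BK^{-1/2}.
\label{pairs}
\end{equation}
This agrees with (\ref{main2}) as long as $NB^2/K$ is bounded. For the upper bound we may therefore assume that the largest integer $L$ with
\begin{equation}
100^L\le NB^2/(K+1)
\label{L}
\end{equation}
exceeds a large constant.

We shall extract $L$ randomized comparisons from each reversal, one for each time scale. The idea of sharing the variation of a bounded function among many scales is known from prediction theory \cite{Dru}. We apply it to local maxima, for which the typical disturbance on one scale is only $B/L$.

Put $l_j=5^{-j}/(K+1)$, and draw $U$ uniformly from $[0,l_0]$. For $k=1,\dots,K$ let $J_{k,0}=[U+(k-1)l_0,\,U+kl_0]$. For $j=1,\dots,L$ cut $J_{k,j-1}$ into five equal parts. Let $J_{k,j}$ be the second or the fourth part, according to a new fair coin. Start with $P=1$, and reverse the spin at the midpoint of each $J_{k,L}$.

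We call the first, third and fifth parts of $J_{k,j-1}$ the {\em windows} of the pair $(k,j)$. The windows do not overlap, and none contains a reversal. The two outer windows have opposite polarizations, which are determined by $k$. The polarization $\sigma_{kj}=\pm1$ in the middle window is decided by the new coin.

Cut each window into cells of length $l_L$, and put $w=Nl_L$. Let $M_1$ and $M_5$ be the largest counts in a cell of the first and the fifth part, respectively. Give each event of the middle window an independent mark, uniform on $[0,1]$. For a trial value $c\in I$, keep the events whose marks are at most $b/(1+c\sigma_{kj})$. Let $M_3(c)$ be the largest number of kept events in a cell. Define
\begin{equation}
W_{kj}(c)=\frac{M_3(c)}{bw}-\frac{M_1+M_5}{2w},\qquad
T(c)=\sum_{k,j}\sigma_{kj}\,\psi\bigl(W_{kj}(c)\bigr).
\label{T}
\end{equation}
Here $\psi(x)=\max(-s,\min(x,s))$ is Huber's function \cite{Hub}, with $s=\Lambda B/L$ and a large constant $\Lambda$. Every term of $T(c)$ is non-increasing in $c$. In the manner of Hodges and Lehmann \cite{HL} we put
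\[
\hat C=\sup\{c\in I:\ T(c)>0\},
\]
taking the left end of $I$ if the set is empty.

Put $\delta=40s/\sqrt{KL}$, and let $c=C-\delta$ or $c=C+\delta$ belong to $I$. In a cell of the middle window with mean efficiency $\bar E$, the number of kept events is a Poisson variable with mean $bwu\bar E$. Here $u=u_\pm$ for $\sigma_{kj}=\pm1$, and
\begin{equation}
u_\pm=\frac{1\pm C}{1\pm c},\qquad |u_\pm-1|\le\frac\delta b,\qquad
u_+-u_-=\frac{2(C-c)}{1-c^2}.
\label{u}
\end{equation}
For $u$ between $u_-$ and $u_+$, let $W_{kj}^u$ be the variable (\ref{T}) formed from Poisson counts with this $u$. Let $\Phi_{kj}(u)$ be the expected value of $\psi(W^u_{kj})$ given $J_{k,j-1}$.

Reveal $U$ first. Then reveal the coins and the marked events in the windows, pair by pair in lexicographic order. Each coin is independent of all that was revealed before it, and the windows do not overlap. Hence
\begin{equation}
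T(c)=\frac12\sum_{k,j}\bigl[\Phi_{kj}(u_+)-\Phi_{kj}(u_-)\bigr]+\zeta,\qquad
\langle\zeta^2\rangle\le KLs^2,
\label{doob}
\end{equation}
where $\zeta$ is a sum of martingale differences.

We next show that $W^u_{kj}$ is usually small. Extend $E$ with period one. Let $E_j^*(x)$ be the largest of the means of $E$ over the $5^{L-j}$ cells of $[x,x+l_j]$, and put $\bar E_j^*=\int_0^1E_j^*(x)\,dx$. If $J_{k,j-1}$ starts at $x$, the largest cell means in its windows are $E_i=E_j^*(x+(i-1)l_j)$ for $i=1,3,5$. None of them exceeds $E_{j-1}^*(x)$. Therefore
\[
|E_3-E_1|+|E_3-E_5|\le4E^*_{j-1}(x)-E_1-2E_3-E_5 .
\]
The integral of the right side over $x\in[0,1]$ is $4(\bar E^*_{j-1}-\bar E_j^*)$. Owing to the shift $U$, the density of $x$, averaged over $k$, is at most $1/(Kl_0)\le2$. The sum over $j$ telescopes:
\begin{equation}
\frac1{KL}\sum_{k,j}\bigl\langle|E_3-E_1|+|E_3-E_5|\bigr\rangle
\le\frac8L(\bar E_0^*-\bar E_L^*)\le\frac{8B}L .
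\label{tele}
\end{equation}

If each count is replaced by its mean, $W_{kj}^u$ becomes $uE_3$ minus a convex combination of $E_1$ and $E_5$, with the weights $(1\pm C)/2$. The replacement changes a maximum by at most the square root of the sum of the squared deviations. So it changes $W^u_{kj}$ on average by $O(\sqrt{5^L/w})$, and $\sqrt{5^L/w}\le B2^{-L}\le B/L$ by (\ref{L}). Together with (\ref{u}) and (\ref{tele}) this gives
\begin{equation}
\frac1{KL}\sum_{k,j}\langle|W_{kj}^u|\rangle\le\frac\delta b+O\Bigl(\frac BL\Bigr).
\label{small}
\end{equation}
The implied constant does not depend on $\Lambda$, since $u\le2/b$.

Let $\nu$ be the average of $\Pr(|W_{kj}^u|>s/2\mid J_{k,j-1})$ over $(k,j)$ and over $u$ between $u_-$ and $u_+$. By (\ref{small}) and Markov's inequality,
\[
\langle\nu\rangle\le\frac{80}{b\sqrt{KL}}+O(1/\Lambda)\le0.01
\]
if $\Lambda$ and $L$ are large enough. Thus $\nu\le1/2$ with probability at least $0.98$.

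The derivative of a Poisson average with respect to the mean is the expected change caused by one extra count. An extra count in the middle window never decreases $W_{kj}^u$. In a cell which holds the maximum, it increases $W_{kj}^u$ by $1/(bw)$, and $1/(bw)\le s/2$ by (\ref{L}) if $\Lambda\ge2/b$. The mean of every cell has the derivative $bw\bar E\ge bw/2$ with respect to $u$. Consequently
\[
\Phi_{kj}'(u)\ge\tfrac12\Pr\bigl(|W_{kj}^u|\le s/2\mid J_{k,j-1}\bigr).
\]

When $\nu\le1/2$, the first term of (\ref{doob}) therefore has the sign of $C-c$, and its absolute value is at least $KL\delta/4=10s\sqrt{KL}$. By Chebyshev's inequality, $|\zeta|$ is smaller than this with probability at least $0.99$. So $T(c)$ has the sign of $C-c$ with probability at least $0.97$. Using the two values of $c$ and the monotonicity of $T$, we get $|\hat C-C|\le\delta$ with probability at least $0.94$. (If a value of $c$ lies outside $I$, that side of the inequality is automatic.) Hence
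\begin{equation}
\Delta_{\rm dr}\le\frac{40\Lambda B}{\sqrt K\,L^{3/2}},
\end{equation}
which is the upper bound in (\ref{main2}).

We turn to the lower bound, following the multi-scale idea of \cite{DDKP}. Now put $L=\lceil\log_2(2+NB^2/K)\rceil$ and $s=B/(L+1)$. For $j=0,\dots,L$ divide $[0,1)$ into $K2^j$ equal intervals of level $j$. To all these intervals $J$ attach independent random numbers $X_J$ with the density $f(x)=(2/s)\sin^2(\pi x/s)$ on $[0,s]$. The efficiency
\begin{equation}
E(t)=\exp\Bigl(-\sum_{J\ni t}X_J\Bigr)
\end{equation}
lies in $[1-B,1]$.

Take $C,C'\in I$ with $|C-C'|=\delta$, and any schedule. Put
\[
g(t)=\ln\frac{1+C'P(t)}{1+CP(t)},\qquad |g(t)|\le\delta/b .
\]
Let $t_J$ be the left end of $J$. Put $\tau_J=g(t_J)$ at level zero, and otherwise $\tau_J=g(t_J)-g(t_{J'})$, where $J'$ is the interval of the previous level containing $J$. The number $\tau_J$ is determined by the data before $t_J$. At a positive level it can differ from zero only if $J$ is the right half of $J'$ and the left half contains a change of $P$. So at most $K$ of the $\tau_J$ at each level are nonzero. Moreover, $\sum_{J\ni t}\tau_J=g(t)$ outside those intervals of level $L$ which contain a change. Their total length is at most $2^{-L}$.

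We enlarge the data by disclosing a number $Y_J$ at the time $t_J$. Put $Y_J=X_J$ if the asymmetry is $C$, and $Y_J=X_J-\tau_J$ if it is $C'$. Since $X_J$ is independent of the past, the conditional density of $Y_J$ is $f(y)$ in the first case and $f(y+\tau_J)$ in the second. In the first case the intensity of the recorded events is
\begin{equation}
N[1+CP(t)]\exp\Bigl(-\sum_{J\ni t}Y_J\Bigr).
\label{int}
\end{equation}
In the second case it differs from (\ref{int}) only on a set of length at most $2^{-L}$, and there by a factor $e^{O(\delta)}$.

Let $Q$ be the law with the intensity (\ref{int}) and the conditional densities $\frac12[f(y)+f(y+\tau_J)]$. The relative entropy of either density with respect to this half-sum is at most
\[
\int\frac{[f(y)-f(y+\tau_J)]^2}{2[f(y)+f(y+\tau_J)]}\,dy
\le\int\Bigl[\sqrt{f(y)}-\sqrt{f(y+\tau_J)}\Bigr]^2dy\le\frac{\pi^2\tau_J^2}{s^2}.
\]
By the chain rule and (\ref{kl}), the relative entropy of either enlarged law with respect to $Q$ is
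\begin{equation}
O\Bigl(\delta^2\Bigl[\frac{K(L+1)}{s^2}+N2^{-L}\Bigr]\Bigr)=O\Bigl(\frac{\delta^2KL^3}{B^2}\Bigr).
\end{equation}
This is at most $0.02$ if $\delta$ is a small multiple of $BK^{-1/2}L^{-3/2}$. The two laws of the original data are then within distance $0.2$, and Theorem 2 is proved.

Suppose that $P$ may change only at $K$ moments fixed in advance. The same argument with a single level, whose intervals are the runs, gives the lower bound $N^{-1/2}+BK^{-1/2}$. No analysis of fixed runs can therefore improve the order in (\ref{pairs}).

\section{Inclusion of background events}

As in \cite{Man}, let the incoming rates in the signal region be $x$ and $y$ for $P=1$ and $P=-1$. Let their background parts $z$ and $t$ also be the rates in a control region. The physical asymmetry is
\[
C_{\rm ph}=\frac{x-z-y+t}{x-z+y-t}.
\]
We assume that the two regions together have the rate (\ref{rate}) with $C\in I$. We also assume that one detector records both, and that its behaviour does not depend on the region to which a particle belongs. With $\varphi_+=z/(x+z)$ and $\varphi_-=t/(y+t)$ we have
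\begin{equation}
C_{\rm ph}=\frac{(1+C)(1-2\varphi_+)-(1-C)(1-2\varphi_-)}{(1+C)(1-2\varphi_+)+(1-C)(1-2\varphi_-)} .
\label{cph}
\end{equation}
Let $\varphi_\pm\le\varphi_0$ for a fixed $\varphi_0<1/2$. Then (\ref{cph}) has bounded derivatives.

Given the recorded times and the schedule, the events with $P=\pm1$ fall in the control region independently with the probabilities $\varphi_\pm$. Our schedules give each sign at least a constant fraction of the time. For the random draws of Section 2 this holds with high probability when $K$ is large, and for bounded $K$ the single reversal suffices. Thus $\varphi_\pm$ are found with error $O(N^{-1/2})$. The proofs of our upper bounds give any fixed confidence level after a change of the constants, so these errors may be added to the error of $\hat C$.

The lower bounds persist because zero background is allowed. Under these assumptions both theorems hold for $C_{\rm ph}$, with constants depending also on $\varphi_0$.

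\section{Conclusions}

We have found, up to constant factors, the accuracy which can be guaranteed when nothing is known about a spin-blind detector except the band (\ref{band}).

For a detector with memory and fixed $B$, plain reversal gives the error $N^{-1/2}+K^{-1/3}$. To reach the statistical error $N^{-1/2}$, of the order of $N^{3/2}$ reversals are necessary and sufficient. The optimal order is attained by the ratio (\ref{xi}), applied to the first moments of randomly polarized runs.

For an asymmetry bounded away from zero, each further polarization value improves the exponent. Unpolarized runs alone raise it from $1/3$ to $2/5$. It tends to $1/2$ as the number of values grows, and by (\ref{main1b}) it cannot exceed $1/2$.

For pure drift, random reversal times improve the drift term of any method with fixed runs by a factor of order $\ln^{3/2}(2+NB^2/K)$. No method gains more.

These are worst-case statements, and a validated model of a particular detector can give smaller errors. We have not optimized the constants, and we have treated the changes of polarization as instantaneous. For detectors with memory, we have not determined the exact order for a continuum of polarization values, or for $m\ge3$ when $I$ contains zero.

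\section{Appendix}

Here we prove the Lemma. After division by $1-\rho$, the right side of (\ref{bal}) increases strictly from zero on $[0,1)$. At $\rho=1/(2\theta)$ it is at least $\gamma/\theta\ge\beta$, by (\ref{cond}). This gives the statement about the root.

For a summable row vector $q=(q(0),q(1),\dots)$ introduce the tail sums and the norm
\[
\hat q_k=\sum_{i\ge k}q(i),\qquad \|q\|=\sum_{k\ge0}\theta^k|\hat q_k| .
\]
Let $G$ be the generator of the counter at the current polarization. It is a bounded operator in this norm. On vectors of zero mass, that is with $\hat q_0=0$, a step up has norm $\theta$, a probe of order $j$ has norm at most $\theta^{-j}$, and a reset has norm zero. For such vectors and small $\tau>0$, condition (\ref{cond}) gives
\begin{equation}
\|q+\tau qG\|\le\Bigl[1+\tau\Bigl(\theta\beta-\omega-\sum_j\mu_j(1-\theta^{-j})\Bigr)\Bigr]\|q\|
\le(1-\gamma\tau)\|q\| .
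\label{contr}
\end{equation}

Let $\delta_0$ be the unit mass at zero. Along the realized schedule, solve the equation $d\bar\pi/dt=\bar\pi G$ with $\bar\pi=\delta_0$ at $t=0$. Since $\|\delta_0G\|=\theta\beta\le\gamma$, inequality (\ref{contr}) implies that $\|\bar\pi-\delta_0\|\le1$ at all times. The stationary law $\pi$ at the current polarization also obeys
\[
\|\pi-\delta_0\|=\sum_{k\ge1}(\theta\rho)^k\le1 .
\]
Put $D=\|\bar\pi-\pi\|$. Then $D\le2$ at the start and after each change of $P$. Between the changes it decays at least as $e^{-\gamma t}$, by (\ref{contr}). For every realization of the schedule we thus have
\begin{equation}
\int_0^1D^2\,dt\le\frac{2(K+1)}\gamma .
\label{D}
\end{equation}

Define the shift $(qS)(k)=q(k+1)$, whose norm is at most $1/\theta$, and put
\[
A=\sum_jv_ja_jS^j,\qquad \alpha=\sum_jv_ja_j\rho^j,\qquad H=\frac{A-\alpha}{\eps_0+\alpha}.
\]
Since $\pi S=\rho\pi$ and $\rho\le1/\theta$,
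\begin{equation}
\pi H=0,\qquad\|H\|\le h .
\label{H}
\end{equation}

Let $q(k)$ now be the joint density of the data up to time $t$ and of the event $Z=k$, taken relative to $Q_\lambda$. Its mass $\ell=\hat q_0$ is the likelihood ratio of the data. The schedule is the same function of the data under both laws, so it contributes no factor.

The transitions which produce a recorded event have the rate matrix $r(\eps_0+A)$, while $\lambda=r(\eps_0+\alpha)$. Between recorded events we therefore have
\[
dq/dt=q\,[G-r(\eps_0+A)+\lambda]=qG-\lambda qH .
\]
At a recorded event, $q$ is multiplied by $r(\eps_0+A)/\lambda=1+H$. Let $M$ be the number of recorded events minus $\int_0^t\lambda\,dt'$, which is a martingale under $Q_\lambda$. With left limits in the integrands, the two rules combine into
\begin{equation}
dq=qG\,dt+qH\,dM .
\label{filter}
\end{equation}
If $P$ were constant and the counter started from $\pi$, then (\ref{H}) would give $q\equiv\pi$ and $\ell\equiv1$. This is the exact Poisson property stated in Section 3.

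In our case $q=\delta_0$ initially. Put $z=q-\ell\bar\pi$, a vector of zero mass which vanishes at $t=0$ and does not jump when $P$ changes. Writing $x=qH$, we get from (\ref{filter})
\[
d\ell=\hat x_0\,dM,\qquad dz=zG\,dt+(x-\hat x_0\bar\pi)\,dM .
\]
Let $y=\|x\|$. Then $|\hat x_0|\le y$. Also $\|x-\hat x_0\bar\pi\|\le y$, because $\|x-\hat x_0\delta_0\|=y-|\hat x_0|$ and $\|\bar\pi-\delta_0\|\le1$. By (\ref{H}) we have $x=zH+\ell(\bar\pi-\pi)H$, and hence
\begin{equation}
y^2\le2h^2\bigl(\|z\|^2+\ell^2D^2\bigr).
\label{y}
\end{equation}

Consider $V=\ell^2+\|z\|^2$ under $Q_\lambda$. The predictable rate of growth of $\ell^2$ is at most $\lambda y^2$. Between events, $\|z\|^2$ grows at a rate at most $-2\gamma\|z\|^2+2\lambda y\|z\|$, by (\ref{contr}). The events add a rate at most $\lambda(2y\|z\|+y^2)$. Since $\lambda\le2N$, the rate of growth of $V$ is at most
\begin{align*}
-2\gamma\|z\|^2+8Ny\|z\|+4Ny^2
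&\le-\gamma\|z\|^2+4N\Bigl(1+\frac{4N}\gamma\Bigr)y^2\\
&\le-\gamma\|z\|^2+\gamma\chi\bigl(\|z\|^2+\ell^2D^2\bigr)\\
&\le\gamma\chi D^2V .
\end{align*}
Here we used (\ref{y}), (\ref{chi}) and $\chi\le1$.

Thus $V\exp(-\gamma\chi\int_0^tD^2dt')$ is a nonnegative local supermartingale which starts from one. By Fatou's lemma its expected value at $t=1$ is at most one. In view of (\ref{D}), the final likelihood ratio obeys
\[
\langle\ell^2\rangle\le e^{2(K+1)\chi}\le e^{0.02}.
\]
Since $\langle\ell\rangle=1$, the total variation distance is
\[
\tfrac12\langle|\ell-1|\rangle\le\tfrac12\sqrt{e^{0.02}-1}<0.1 ,
\]
and the Lemma is proved.

\end{document}
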